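# Exact maximum likelihood can erase inhibition in slightly misspecified exponential Hawkes models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate Hawkes processes with inhibition have an explicit likelihood when the kernels entering each neuron are exponentials with a common decay rate. We ask what the resulting estimator, computed on a compact parameter set, converges to when the data come from a subcritical Hawkes process with other kernels. Under a local form of Dale's principle, we characterise the true kernels for which the likelihood allows a given interaction to remain negative. For all other kernels the inhibition is asymptotically erased, however small the misspecification. For instance, inhibition from a neuron that does not inhibit itself is erased by any positive delay. With exponential kernels, and under the same principle, it is erased exactly when it decays faster than some excitatory input of its target. For delays, power-law tails and unequal decay rates, we bound the estimated inhibition by an explicit negative power of $\log T$, and the exponent is exact under a non-degeneracy condition. Finally, we give a modified likelihood with the same computational complexity, whose asymptotic bias is at most proportional to the misspecification.

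## 1 Introduction

Hawkes processes (Hawkes, 1971) describe streams of events whose rates depend on past events. They are widely used for spike trains, and we call their components neurons. Inhibition is modelled by negative kernels, with a positive part to keep the intensity non-negative (Brémaud and Massoulié, 1996). A neuron is then silent on random intervals, which must be located in order to compute the likelihood.

Bonnet, Martinez Herrera and Sangnier (2023), hereafter BMS, located these intervals in closed form for exponential kernels with one decay rate per receiving neuron. Under strong inhibition, their exact maximum likelihood estimator is much more accurate in simulations than methods that ignore the positive part. The common rate is adopted for computational reasons, and it cannot be expected to hold exactly. BMS therefore also fit their model to power-law data, and their experiments suggest that moderate departures are harmless.

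In this paper, we ask what the estimator converges to under such a departure. The answer depends on the direction of the departure, and it can be drastic however small the departure is. The log-likelihood equals $-\infty$ as soon as one event falls in a predicted silence. A bounded error in the intensity could be absorbed by raising the baseline. But a Hawkes process can produce bursts of any size, and these magnify small differences between kernels without limit.

We obtain three results for compact parameter sets and subcritical networks.

- If the relevant excitatory neurons inhibit no neuron, we give a necessary and sufficient condition on the true kernels for an inhibition to be erased (Theorem 3.2).
- For three natural misspecifications, we show that erasure happens at least at an explicit logarithmic speed, and at that speed under a non-degeneracy condition (Theorem 3.4). The inhibitory interaction is erased in all five power-law scenarios of BMS.
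- We modify the likelihood below a small level of intensity. The new criterion is still explicit, and its asymptotic bias is at most linear in the misspecification (Theorem 3.5).

Section 2 presents the setting and earlier work. Section 3 states the results, Section 4 examines their conditions on examples, and Section 5 discusses their limits. The proofs are in the appendices.

## 2 The multivariate Hawkes process

### 2.1 Definition

The data come from a process $N=(N^1,\dots,N^d)$ on $(0,\infty)$, with empty initial history and predictable intensities
$$
\lambda^k=(\lambda^{k\star})^+,\qquad \lambda^{k\star}(t)=\nu_k+\sum_{l=1}^d\int_{(0,t)}h_{kl}(t-s)\,dN^l(s). \tag{1}
$$
Here $\nu_k>0$ and $h_{kl}:[0,\infty)\to\mathbb R$. Following BMS, we call $\lambda^{k\star}$ the underlying intensity. The next assumption holds throughout.

**Assumption 1.** The kernels are right-continuous, and $|h_{kl}|\le g$ for a bounded non-increasing function $g$ with $\int_0^\infty(1+t)g(t)\,dt<\infty$. The matrix $S^+=(\|h_{kl}^+\|_1)_{kl}$ has spectral radius less than $1$.

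The process then coincides, after a finite time, with a stationary solution $N^\circ$ (Lemma A.1). Inside an expectation, a quantity written without a time argument is computed from $N^\circ$ at time $0$.

The likelihood has one factor per receiving neuron, so we fix a neuron $i$ and omit this index from the parameters. For $\theta=(\mu,\alpha_1,\dots,\alpha_d,\beta)\in(0,\infty)\times\mathbb R^d\times(0,\infty)$, the model of BMS is
$$
Z_l^\beta(t)=\int_{(0,t)}e^{-\beta(t-s)}\,dN^l(s),\qquad \lambda^\star_\theta=\mu+\sum_l\alpha_lZ_l^\beta,\qquad \lambda_\theta=(\lambda_\theta^\star)^+ .
$$
With $\log 0=-\infty$, its log-likelihood is
$$
\ell_T(\theta)=\int_0^T\log\lambda_\theta\,dN^i-\int_0^T\lambda_\theta\,dt .
$$
We write $\hat\theta_T=(\hat\mu,\hat\alpha,\hat\beta)$ for any maximiser of $\ell_T$ on a box
$$
\Theta=[\mu_-,\mu_+]\times[-A,A]^d\times[\beta_-,\beta_+],\qquad \mu_-,\ \beta_-,\ A>0 .
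$$

### 2.2 Related work

The exact likelihood was derived by Bonnet et al. (2021) in one dimension and by BMS in general. Asymptotic theory for point-process likelihoods goes back to Ogata (1978). Davis and Kresin (2026) treat signed kernels and general estimating equations, for well-specified models whose link is bounded away from zero. Sulem et al. (2024) obtain posterior concentration in well-specified nonlinear models, including the positive-part link under additional conditions. Their proofs use kernels that dominate the true ones, and we use the same comparison. Robustness to the link and to the memory length is studied numerically by Sulem et al. (2022). We know of no earlier description of the limit of the exact estimator when the kernels are wrong and the fitted intensity can vanish.

Two general facts lie behind our question. A misspecified likelihood estimates a Kullback–Leibler projection (Huber, 1967; White, 1982), and maximum likelihood is fragile when the support depends on the parameter (see Baraud et al., 2017). Our contribution is to determine the support constraints that Hawkes dynamics generate, and how fast they appear.

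The criterion of Section 3.5 combines two known devices. One is the continuation of the logarithm below a threshold, as in empirical likelihood (Owen, 2001). The other is a loss matched to the link (Auer et al., 1996). For positive links, related Bregman contrasts appear in Davis and Kresin (2026).

## 3 Estimation under misspecification

### 3.1 Introductory example

Take Scenario (2) of BMS and move one decay rate by $r\in[-1,1]$:
$$
\nu=(0.7,\,1),\qquad h_{11}=0.2e^{-3t},\quad h_{12}=0,\quad h_{21}=-0.6e^{-(2+r)t},\quad h_{22}=1.2e^{-2t}.
$$
We fit neuron $i=2$ on a box containing $(1,-0.6,1.2,2)$, which is the true parameter when $r=0$. The results below give, almost surely,
$$
\limsup_{T\to\infty}|\hat\alpha_1+0.6|\le C\sqrt{|r|}\quad\text{if } r\le0,\qquad\qquad \liminf_{T\to\infty}\hat\alpha_1\ge0\quad\text{if } r>0 .
$$

To see the mechanism, consider a parameter with $\alpha_1<0$. If $\beta<2+r$, the silence predicted after a large burst of neuron 1 outlasts the true one. If $\beta>2$, an old and large burst of neuron 2 leaves an excitation that the model has forgotten, and neuron 2 can then fire just after a burst of neuron 1. Either way, an event eventually falls in a predicted silence. When $r>0$, every $\beta$ belongs to one of these two cases.

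### 3.2 Admissible parameters and the limit of the estimator

We call $\theta$ **admissible** if, almost surely, $\lambda_\theta^\star(t)\ge0$ at every event $t$ of $N^i$. With $0\log0=0$, put
$$
L(\theta)=\mathbb E[\lambda^i\log\lambda_\theta-\lambda_\theta],\qquad \mathcal M=\operatorname*{arg\,max}_{\Theta}L .
$$

**Proposition 3.1.** *The set $\mathcal M$ is non-empty and compact, and its elements are admissible. Almost surely:*

1. *$\operatorname{dist}(\hat\theta_T,\mathcal M)\to0$;*
2. *on every compact subset of $\Theta$ that contains no admissible parameter, $\ell_T\equiv-\infty$ for all large $T$.*

Fix a neuron $j$, possibly equal to $i$. We say that inhibition from $j$ to $i$ is **erased** if no admissible parameter has $\alpha_j<0$. This is equivalent to requiring, for every box $\Theta$, that
$$
\inf\{\alpha_j:\theta\in\Theta,\ \ell_T(\theta)>-\infty\}\longrightarrow0\quad\text{a.s.} \tag{2}
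$$
One implication is Proposition 3.1. For the other, raising the baseline of an admissible parameter makes $\ell_T$ finite for every $T$.

By (2), erasure affects every procedure that needs a non-zero likelihood. This includes local maximisers, penalised estimators, re-estimation on a selected support, and posterior distributions on $\Theta$.

### 3.3 Which inhibitions are erased

Neuron $k$ *excites* $l$ if $h_{lk}$ takes a positive value. It is *purely excitatory* if $h_{lk}\ge0$ for every $l$, including $l=k$. Neuron $j$ is *refractory* if $h_{jj}(0)<0$.

**Assumption 2.** Every neuron that excites $i$ is purely excitatory. If $j$ is refractory, every neuron that excites $j$ is also purely excitatory.

This holds for all pairs $(i,j)$ under Dale's principle, in the form that the kernels leaving a neuron, its self-kernel included, all have one sign.

**Theorem 3.2.** *Under Assumption 2, inhibition from $j$ to $i$ is erased if and only if both of the following conditions fail.*

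- **(P1)** *There are $\beta,C>0$ such that $h_{ij}(t)\le-C^{-1}e^{-\beta t}$ and $h_{ik}(t)\le Ce^{-\beta t}$ for all $k$ and $t$.*
- **(P2)** *Neuron $j$ is refractory, and there are $\beta,C>0$ such that $h_{jk}(t)\le Ce^{-\beta t}$ for all $k$ and $t$.*

Condition (P1) says that one exponential separates the inhibition from all the excitation received by $i$. Condition (P2) prevents $j$ from bursting without a cause that the model can see. Neither condition involves the strength of the interactions. For exponential kernels, the rates allowed in (P1) are those between $b_{ij}$ and the smallest excitatory rate, which gives the next statement.

**Corollary 3.3.** *Suppose that Assumption 2 holds, that $h_{kl}(t)=a_{kl}e^{-b_{kl}t}$, and that $a_{ij}<0\le a_{jj}$. Inhibition from $j$ to $i$ is erased if and only if $b_{ik}<b_{ij}$ for some $k$ with $a_{ik}>0$.*

If inhibition into $i$ is erased for every $j$, then $\mathcal M\subset\Theta_+:=\Theta\cap\{\alpha\ge0\}$. By Lemma A.2, the classical estimator for linear Hawkes processes, which maximises over $\Theta_+$, then converges to the same set $\mathcal M$.

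### 3.4 Speed of erasure

We consider three misspecifications and attach an exponent $\kappa(\beta)>0$ to each. Assumption 2 is not required here.

- **(i) Delay.** Both $h_{ij}$ and $h_{jj}$ are non-negative on $[0,\tau]$ for some $\tau>0$. Put $\kappa\equiv1$.
- **(ii) Power-law tail.** A purely excitatory neuron $k$ satisfies $h_{ik}(t)\ge c(1+t)^{-p}$ for some $c,p>0$, and either $j=i$ or $h_{jj}\ge0$. Put $\kappa\equiv1$.
- **(iii) Unequal decay rates.** We have $h_{il}(t)=a_le^{-b_lt}$ for all $l$, with $a_j<0$ and $h_{jj}\ge0$. The rate $b=\min\{b_l:a_l>0\}$ is attained at a purely excitatory neuron $k$, and $b<b_j$. Put
$$
\kappa(\beta)=1-\frac{\min(b,\beta)}{\max(b_j,\beta)} .
$$

The matching bound uses a non-degeneracy condition:

**(ND)** Every $\theta\in\mathcal M$ satisfies $\alpha_l>0$ for all $l\ne j$, and $\mathbb E\big[(\lambda^i/\lambda_\theta-1)Z_j^\beta\big]<0$.

The expectation is the mean score in the direction $\alpha_j$. Its sign says that the bulk of the data would favour more inhibition.

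**Theorem 3.4.** *Assume (i), (ii) or (iii). Almost surely, for every $\eta>0$ and all large $T$, every $\theta\in\Theta$ with $\ell_T(\theta)>-\infty$ satisfies*
$$
\alpha_j\ge-(\log T)^{-\kappa(\beta)+\eta}. \tag{3}
$$
*In particular, inhibition from $j$ to $i$ is erased. If (ND) also holds, then almost surely $\hat\alpha_j<0$ for all large $T$, and*
$$
\hat\alpha_j=-(\log T)^{-\kappa(\hat\beta)+o(1)}. \tag{4}
$$

Thus, under (ND), the estimate stays negative while its size tends slowly to zero. A check of the estimated signs does not reveal the problem.

### 3.5 A stable criterion

Fix $0<\delta<\mu_-$ and define
$$
\phi_\delta(x)=\begin{cases}\log x,&x\ge\delta,\\ \log\delta+x/\delta-1,&x<\delta,\end{cases}\qquad
\psi_\delta(x)=\begin{cases}x-\delta/2,&x\ge\delta,\\ (x^+)^2/(2\delta),&x<\delta.\end{cases}
$$
These functions satisfy $\psi_\delta'(x)=x^+\phi_\delta'(x)$. Let $\hat\theta_T^\delta$ maximise on $\Theta$ the criterion
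$$
\ell_T^\delta(\theta)=\int_0^T\phi_\delta(\lambda_\theta^\star)\,dN^i-\int_0^T\psi_\delta(\lambda_\theta^\star)\,dt .
$$
It is always finite, it is concave in $(\mu,\alpha)$, and it equals $\ell_T+\delta T/2$ on $\Theta_+$.

It is also explicit. If $\lambda_\theta^\star$ equals $x$ just after an event, it follows $\mu+(x-\mu)e^{-\beta u}$ until the next one. It can cross a level $y\in\{0,\delta\}$ only if $x<y$, and only at
$$
u=\beta^{-1}\log\frac{\mu-x}{\mu-y}.
$$
For $y=0$ this is the restart time of BMS. One more restart time therefore reduces the integral to elementary pieces, and the cost of evaluating the criterion remains linear in the number of events.

To state uniform bounds, fix $g$, an interval $[\nu_-,\nu_+]\subset(0,\infty)$, and a non-negative matrix $\bar S$ with spectral radius less than $1$. Let $\mathcal C$ be the class of networks that satisfy Assumption 1 with this $g$, have baselines in this interval, and have $S^+\le\bar S$ entrywise. We measure the distance from a network to $\theta^0\in\Theta$ by
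$$
\varepsilon(\theta^0)=|\nu_i-\mu^0|+\sum_l\big(\|f_l\|_1+\|f_l\|_2\big),\qquad f_l(t)=h_{il}(t)-\alpha_l^0e^{-\beta^0t}.
$$

**Theorem 3.5.** *Let $a_0>0$. There is a constant $C$, depending only on $\mathcal C,\Theta,\delta$ and $a_0$, such that for every network in $\mathcal C$ and every $\theta^0\in\Theta$ with $|\alpha^0|\ge a_0$,*
$$
\limsup_{T\to\infty}|\hat\theta_T^\delta-\theta^0|\le C\,\varepsilon(\theta^0)\quad\text{a.s.}
$$
*If moreover $\nu_i\le\mu^0$ and $f_l\le0$ for all $l$, the exact estimator satisfies*
$$
\limsup_{T\to\infty}|\hat\theta_T-\theta^0|\le C\sqrt{\varepsilon(\theta^0)}\quad\text{a.s.}
$$

In the example of Section 3.1, the modified estimator is asymptotically within $C|r|$ of $(1,-0.6,1.2,2)$ for both signs of $r$.

## 4 On the conditions

### 4.1 Examples where they hold

**Example 1 (the power-law experiments of BMS).** The five misspecified scenarios of BMS use
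$$
h_{kl}(t)=\frac{a_{kl}b_{kl}}{(1+b_{kl}t)^{1+\gamma}},\qquad (a_{kl})=\begin{pmatrix}0.1&1.5\\1&-0.5\end{pmatrix},\qquad \gamma\in\{2,4,6,8\}.
$$
The spectral radius of $S^+$ is below $1.3/\gamma$, so Assumption 1 holds. Neuron 1 is purely excitatory, so (ii) holds with $i=j=2$ and $k=1$. In every scenario, the only inhibitory interaction is therefore erased, and the negative part of its estimate is at most $(\log T)^{-1+o(1)}$. This is compatible with the correct sign that BMS observe in finite samples.

Condition (ND) holds whenever the inhibition is weak, the other inputs are excitatory, and the model is nearly correct. Let $e_j$ be the unit vector of the coordinate $\alpha_j$.

**Proposition 4.1.** *Let $d\ge2$, and let $\bar\theta$ be an interior point of $\Theta$ with $\bar\alpha_j=0$ and $\bar\alpha_l>0$ for $l\ne j$. There is $c_0>0$ with the following property. If a network in $\mathcal C$ satisfies (i), (ii) or (iii), and $\varepsilon(\bar\theta-ae_j)\le c_0a$ for some $a\in(0,c_0]$, then it satisfies (ND).*

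**Example 2 (all three exponents are attained).** In Section 3.1, replace $0.6$ by a small $a>0$, and let $\bar\theta=(1,0,1.2,2)$ be interior to $\Theta$. Then $\varepsilon(\bar\theta-ae_1)\le Ca|r|$, so (4) holds in case (iii) for small $r>0$. With $r=0$, it holds in case (i) after delaying $h_{21}$ slightly. It holds in case (ii) after adding a sufficiently small positive multiple of $(1+t)^{-3}$ to $h_{22}$.

### 4.2 An example where Assumption 2 fails

**Example 3.** Take three distinct neurons $i,j,k$ with unit baselines. For $b<b'$, let the only non-zero kernels be
$$
h_{kk}=-e^{-bt},\qquad h_{ik}=e^{-bt},\qquad h_{ij}=-e^{-b't}.
$$
Both (P1) and (P2) fail. However, $k$ fires only when $Z_k^b<1$, so $Z_k^b<2$ at all times and $\lambda^{i\star}<3-Z_j^{b'}$. The right-hand side defines an admissible parameter with $\alpha_j=-1$. Hence Assumption 2 cannot simply be removed from Theorem 3.2.

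## 5 Discussion

The limit of the exact estimator is discontinuous in the true kernels at the exponential model. The discontinuity comes from treating predicted silences as hard constraints, and a small change of criterion removes it.

Our results are asymptotic, and we report no simulations. With nearly equal decay rates the exponent $\kappa$ can be small, and erasure may then be invisible at realistic sample sizes. Delays and power-law tails have the larger exponent $1$. When (P1) or (P2) holds, Theorem 3.2 says only that negative values remain possible. We prove accuracy of the exact estimator under the domination condition of Theorem 3.5.

Networks whose excitatory neurons are refractory, as in Example 3, are outside our characterisation. So are unbounded parameter sets. It would also be useful to find the asymptotic variance of $\hat\theta_T^\delta$, in order to choose $\delta$ from the data.

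## A Preliminary results

Positive constants $c,C$ may change from line to line. We enlarge $g$ so that $g(t)\ge e^{-\beta_-t/2}$. Then $t^me^{-\beta t}\le Cg(t)$ for $m\le2$ and $\beta\ge\beta_-$. We write $\nu_-$ for a positive lower bound on the baselines.

Let $\Pi^1,\dots,\Pi^d$ be independent unit Poisson measures on $\mathbb R\times\mathbb R_+$, with filtration $(\mathcal F_t)$. A solution of (1) keeps the point $(t,z)$ of $\Pi^k$ when $z<\lambda^k(t)$. Let $\bar N$ be the stationary linear Hawkes process built in this way from the baselines $\nu_k$ and the kernels $h_{kl}^+$ (Brémaud and Massoulié, 1996). By induction on its points, the solution $N^{(s)}$ started empty at time $s$ exists and is contained in $\bar N$. We take $N=N^{(0)}$.

Summing over all components of $\bar N$, put
$$
D_t(u)=\int_{(-\infty,t]}g(u-s)\,d\bar N(s)\quad(u\ge t),\qquad R_t=D_t(t).
$$
In absolute value, the events up to time $t$ contribute at most $D_t(u)\le R_t$ to a true underlying intensity at time $u>t$. They contribute at most $AR_t$ to $\lambda_\theta^\star(u)$ for $\theta\in\Theta$.

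Given the past, the ordered events $(t_m,k_m)$ in a bounded interval have density
$$
\prod_m\lambda^{k_m}(t_m)\,\exp\Big(-\sum_k\int\lambda^k\,dt\Big), \tag{5}
$$
see Daley and Vere-Jones (2003, Proposition 7.3.III).

The next lemma uses known arguments. For (a), see Leblanc (2024). Part (c) adapts the couplings of Brémaud and Massoulié (1996) and Raad (2019).

**Lemma A.1.**

- **(a)** *For bounded integrable $f\ge0$, the variable $\int f\,d\bar N$ has an exponential moment. For each $\gamma>0$, almost surely $\sup_{t\le T}Z_l^\gamma(t)=O(\log T)$.*
- **(b)** *For every $\eta>0$, $\mathbb P(R_0\le\eta)>0$.*
- **(c)** *There is an adapted, stationary and ergodic solution $N^\circ\subset\bar N$ that coincides with $N$ after an almost surely finite time.*

*The moment bound in (a) and the positive lower bound in (b) are uniform over $\mathcal C$.*

*Proof.* (a) Use the cluster representation of Hawkes and Oakes (1974). The size $W_k$ of a cluster with root $k$ is the total progeny of a subcritical branching process with Poisson offspring, so it has an exponential moment. The exponential formula for Poisson processes and $e^x-1\le xe^x$ give
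$$
\log\mathbb E\,e^{\xi\int f\,d\bar N}\le\xi\|f\|_1\sum_k\nu_k\,\mathbb E\big[W_ke^{\xi\|f\|_\infty W_k}\big],
$$
which is finite for small $\xi$. Over $\mathcal C$, the cluster sizes are dominated by those for $\bar S$. The second claim follows from the Borel–Cantelli lemma, since $Z_l^\gamma(t)\le e^\gamma Z_l^\gamma(\lceil t\rceil)$.

(b) We have $\mathbb E D_{-s}(0)\le C\int_s^\infty g$. For large $s$ and $K$, the event $\{D_{-s}(0)\le\eta,\ R_{-s}\le K\}$ thus has probability at least $1/2$. Given this event, $\bar N$ has no point in $(-s,0]$ with probability at least $\exp(-s\sum_k(\nu_k+K))$. In that case $R_0\le\eta$.

(c) Call $t$ a renewal time if no point $(u,z)$ of any $\Pi^k$, with $u>t$, has $z$ within $D_t(u)$ of the $k$th intensity of $N^{(t)}$. Each such region lies in a predictable band of height exactly $2D_t(u)$. Given $\mathcal F_t$, the number of points in these bands is therefore Poisson with mean $2d\int_t^\infty D_t(u)\,du$. This mean is finite because $\int ug(u)\,du<\infty$. Hence $t$ is a renewal time with positive probability, and by ergodicity of $\Pi$ renewal times are unbounded in both directions.

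If $t$ is a renewal time and $s<t$, induction on the points of $\bar N$ gives $N^{(s)}=N^{(t)}$ on $(t,\infty)$. So $N^\circ=\lim_{s\to-\infty}N^{(s)}$ exists, and it is a solution by dominated convergence. It is an adapted function of $\Pi$ that commutes with shifts, hence stationary and ergodic. It agrees with $N$ after any positive renewal time. ∎

**Lemma A.2.** *Let $f$ be Lipschitz, and let $F_\theta$ be $f(\lambda_\theta^\star)$ or $f(\lambda_\theta^\star)Z_j^\beta$. Almost surely, uniformly on $\Theta$,*
$$
\frac1T\int_0^TF_\theta\,dt\to\mathbb EF_\theta,\qquad \frac1T\int_0^TF_\theta\,dN^i\to\mathbb E[\lambda^iF_\theta].
$$
*Both limits are continuous in $\theta$.*

*Proof.* For $N^\circ$ and fixed $\theta$, this follows from the ergodic theorem and the compensation formula. Both $|F_\theta(t)|$ and its Lipschitz constant in $\theta$ are at most $C(1+R_{t-})^2$, which has all moments. This gives continuity and uniformity.

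Replacing $N^\circ$ by $N$ changes finitely many events in $(0,\infty)$. After the coupling time, it changes $F_\theta(t)$ by $O(e^{-\beta_-t}(1+R_{t-}))$, uniformly in $\theta$. This error is almost surely integrable against $dt$ and $d\bar N$. ∎

## B Proof of Proposition 3.1

**Non-admissible parameters.** Let $\theta\in\Theta$ be non-admissible. For $t_1,\eta>0$, let $G$ be the event that:

- $N^i$ has an event in $(0,t_1]$ at which $\lambda_\theta^\star<-A\eta$;
- no point $(t,z)$ of any $\Pi^k$ with $0<t\le t_1$ satisfies $|z-\lambda^k(t)|\le\eta$.

The second requirement fails with probability at most $2d\eta t_1$. So $\mathbb P(G)>0$ for some $t_1$ and small $\eta$. Since $G$ is independent of $\mathcal F_0$, Lemma A.1(b) shows that $G\cap\{R_0\le\eta\}$ has positive probability.

On this intersection, induction on the points gives $N^\circ=N$ on $(0,t_1]$, and the two versions of $\lambda_\theta^\star$ differ by at most $A\eta$. The stationary process thus has, with positive probability, an event of type $i$ at which $\lambda_\theta^\star<0$. By compensation,
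$$
\mathbb E[\lambda^i(\lambda_\theta^\star)^-]>0 .
$$
In particular $L(\theta)=-\infty$. On a compact set of non-admissible parameters, this continuous expectation has a positive minimum. Lemma A.2 with $f(x)=x^-$ then proves part 2.

**Convergence.** Define $\ell_{T,\eta}$ and $L_\eta$ by replacing $\log\lambda_\theta$ with $\log\max(\lambda_\theta,\eta)$. The continuous functions $L_\eta$ decrease to $L$ as $\eta\downarrow0$. So $L$ is upper semicontinuous, and it is finite when $\alpha=0$. It follows that $\mathcal M$ is non-empty and compact, and that its elements are admissible. For compact $K\subset\Theta$, Lemma A.2 and compactness give
$$
\limsup_T\ \max_K\ell_T/T\le\inf_\eta\max_KL_\eta=\max_KL. \tag{6}
$$

Take $\theta^*\in\mathcal M$, put $\theta'=(\mu_-,0,\beta^*)$, and let $\theta_x=(1-x)\theta^*+x\theta'$ for $0<x<1$. By admissibility, $\lambda_{\theta_x}^\star\ge x\mu_-$ at every event of $N^i$. Hence $\ell_T(\theta_x)=\ell_{T,x\mu_-}(\theta_x)$. By Lemma A.2 and the concavity of $L$ in $(\mu,\alpha)$,
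$$
\lim_T\ell_T(\theta_x)/T\ge L(\theta_x)\ge(1-x)L(\theta^*)+xL(\theta').
$$
Letting $x\to0$ gives $\liminf_T\max_\Theta\ell_T/T\ge\max_\Theta L$. Comparing with (6) for $K=\{\theta:\operatorname{dist}(\theta,\mathcal M)\ge\eta\}$ proves part 1. ∎

## C Proof of Theorem 3.2

**(P1) prevents erasure.** Take $\mu=\nu_i$, $\alpha_j=-1/C$, $\alpha_k=C$ for $k\ne j$, and the rate $\beta$ of (P1). Then $\lambda_\theta^\star\ge\lambda^{i\star}$, which is positive at the events of $N^i$.

**(P2) prevents erasure.** A refractory neuron is not purely excitatory, so Assumption 2 gives $h_{jj}\le0$. By right-continuity, $h_{jj}\le-c$ on some interval $[0,w]$. Put $V^\beta=\sum_{l\ne j}Z_l^\beta$, and let $n_m$ count the events of $j$ in $[t-(m+1)w,\,t-mw)$, for $m\ge0$. The intensity of $j$ is positive at the last of them, so
$$
c(n_m-1)\le\nu_j+Ce^{\beta w}V^\beta(t-mw).
$$
Let $\gamma=\beta/2$. For every lag $v>0$,
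$$
\sum_{m:\,mw<v}e^{-\gamma mw}e^{-\beta(v-mw)}\le\frac{e^{-\gamma v}}{1-e^{-\gamma w}} .
$$
Therefore $Z_j^\gamma(t)\le\sum_me^{-\gamma mw}n_m\le C'(1+V^\gamma(t))$ for a constant $C'$. The parameter with rate $\gamma$, $\alpha_j=-1$, and $\mu=\alpha_l=C'$ for $l\ne j$ is admissible.

**If both fail, inhibition is erased.** Let $\theta$ have $\alpha_j<0$. We construct a possible history that ends with an event of $i$ at which $\lambda_\theta^\star<0$. We first treat bursts as instantaneous, and spread them out afterwards.

Say that $k$ *drives* $l$ if $\sup_th_{lk}(t)e^{\beta t}=\infty$, where $\beta$ is the rate of $\theta$. Kernels are bounded, so for every $M$ there are then arbitrarily large $s$ such that $m=\lfloor e^{\beta s}/(1+|\alpha_k|)\rfloor$ satisfies
$$
m|\alpha_k|e^{-\beta s}<1,\qquad m\,h_{lk}(s)>M. \tag{7}
$$
We call $m$ events of $k$ at such a lag $s$ a remote burst.

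*Step 1.* Place $n=\lceil(\mu+3)e^{\beta u}/|\alpha_j|\rceil$ events of $j$ at a lag $u\ge0$ before the final event. They contribute at most $-(\mu+3)$ to $\lambda_\theta^\star$. The lag is chosen as follows.

- If some $k$ drives $i$, take $u=0$. Add a remote burst of $k$, with lag measured from the final event and $M=ng(0)$.
- Otherwise the second inequality of (P1) holds at the rate $\beta$. Since (P1) fails, $\sup_th_{ij}(t)e^{\beta t}\ge0$. Put $K=1+(\mu+3)/|\alpha_j|$ and choose $u$ with $h_{ij}(u)e^{\beta u}>-\nu_i/K$. As $n\le Ke^{\beta u}$, we obtain $nh_{ij}(u)>-\nu_i$.

In both cases $\lambda^{i\star}>0$ at the final event.

*Step 2.* If $j$ is refractory, the failure of (P2) shows that some neuron drives $j$. Add a remote burst of that neuron, with lag measured from the burst of $j$ and $M=ng(0)$.

*Step 3.* By Assumption 2, remote bursts come from purely excitatory neurons. They precede the other events, so their own intensities are at least their baselines, and they lower no later true intensity. By (7), together they add less than $2$ to $\lambda_\theta^\star$ at the final event. There $\lambda_\theta^\star<-1$.

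Now spread each burst and the final event over windows of a small length $w$. Place the windows so that each prescribed lag $v$ becomes a lag in $(v,v+2w)$. For small $w$, right-continuity preserves the strict inequalities above. The intensity of $j$ is positive throughout its burst. If $j$ is refractory, this follows from Step 2. Otherwise it holds because $nh_{jj}>-\nu_j$ on $[0,w]$ for small $w$.

These histories form a set of positive Lebesgue measure on which the density (5) is positive. Hence $\theta$ is not admissible. ∎

## D Proof of Theorem 3.4

### D.1 Bursts that occur before time $T$

Fix $w>0$. A *pattern of size $n$* prescribes all the events in $(0,n]$:

- $m'$ events of $k$ in $(n-s-2w,\,n-s-w]$;
- $m$ events of $j$ in $(n-u-2w,\,n-u-w]$;
- one event of $i$ in $(n-w,\,n]$.

Here $0\le m'\le n$ and $1\le m\le n$, and the occupied windows are disjoint, in this order, and contained in $(0,n]$. The pattern is *safe* if, starting from an empty past, each event of each such history has true underlying intensity at least $\nu_-/2$.

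**Lemma D.1.** *Given a safe pattern of each large size $n$, there is a constant $C$ such that, almost surely, the following holds for all large $n$. There is $t\le e^{Cn\log n}$ with $R_t\le1$ such that $N$ realises on $(t,t+n]$ the pattern of size $n$ shifted by $t$.*

*Proof.* Put $\eta_0=\min(1,\nu_-/4)$, and call a positive integer $t$ calm if $R_t\le\eta_0$. After a calm time, each event of the pattern has intensity at least $\eta_0$, and the total integrated intensity is at most $Cn$. The pattern has volume $w^{m+m'+1}/(m!\,m'!)$. By (5), its conditional probability is at least $q_n=e^{-C_1n\log n}$ for a constant $C_1$.

Make $M_n=\lceil n/q_n\rceil$ trials, each at the first calm time at least $n$ after the start of the previous one. They all fail with probability at most $e^{-n}$, which is summable. By Lemma A.1(b) and ergodicity, calm times have a positive density $\pi$. The last trial thus starts before $2nM_n/\pi$ for all large $n$. ∎

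### D.2 Proof of (3)

Take $n=\lfloor\log T/(\log\log T)^2\rfloor$, so that $n=(\log T)^{1-o(1)}$. For large $T$, Lemma D.1 places the pattern inside $(0,T]$. If $\ell_T(\theta)>-\infty$, then $\lambda_\theta^\star>0$ at its final event. When $\alpha_j<0$, this gives
$$
|\alpha_j|\,m\,e^{-\beta(u+2w)}\le\mu_++A+Am'e^{-\beta s},
$$
and hence
$$
\alpha_j^-\le C\,\frac{(1+m'e^{-\beta s})\,e^{\beta u}}{m}. \tag{8}
$$

*Case (i).* Take $w=\tau/2$, $m'=0$, $m=n$ and $u=0$. The pattern is safe, and (8) gives $\alpha_j^-\le C/n$.

*Case (ii).* Take $w=1$, $m'=n$, $s=\beta_-^{-1}\log n$, $u=0$ and $m=\lfloor n/(\log n)^{p+1}\rfloor$. Until the end of the pattern, the burst of $k$ adds at least $cn(3+s)^{-p}$ to $\lambda^{i\star}$. For large $n$ this exceeds $mg(0)$. The pattern is therefore safe, whether $j=i$ or $h_{jj}\ge0$, and (8) gives $\alpha_j^-\le C(\log n)^{p+1}/n$.

*Case (iii).* Take $w=1$, a large constant $K$, and a pattern adapted to a given rate $\gamma\in[\beta_-,\beta_+]$:

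| Range | $m'$ | $s$ | $m$ | $u$ |
|---|---|---|---|---|
| $\gamma\le b$ | $0$ | not used | $n$ | $K+b_j^{-1}\log n$ |
| $b<\gamma\le b_j$ | $n$ | $\gamma^{-1}\log n$ | $n$ | $K+b(\gamma b_j)^{-1}\log n$ |
| $\gamma>b_j$ | $n$ | $\gamma^{-1}\log n$ | $\lfloor n^{1-b/\gamma}\rfloor$ | $K$ |

The windows are correctly ordered for large $n$ because $b<b_j$. The events of the two bursts have intensities at least equal to their baselines.

At the final event, the true inhibition is at most $|a_j|me^{-b_ju}$. In the first row this equals $|a_j|e^{-b_jK}$, which is below $\nu_-/2$ for large $K$. In the other rows it is at most $|a_j|e^{-b_jK}n^{1-b/\gamma}$, while the true excitation is at least $a_ke^{-2b}n^{1-b/\gamma}$. So the patterns are safe for large $K$.

At $\beta=\gamma$, the right-hand side of (8) has order $n^{\gamma/b_j-1}$, $n^{b/b_j-1}$ and $n^{b/\gamma-1}$ in the three rows. In each row this is $n^{-\kappa(\gamma)}$. For large $n$, both $s$ and $u$ are at most $C_2\log n$, with $C_2$ independent of $\gamma$. Replacing $\gamma$ by $\beta$ thus costs a factor of at most $n^{2C_2|\beta-\gamma|}$. Applying Lemma D.1 to each $\gamma$ in a sufficiently fine finite grid, and using the continuity of $\kappa$, proves (3).

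Since the box was arbitrary, (2) holds and inhibition is erased. In particular $\alpha_j\ge0$ on $\mathcal M$.

### D.3 Proof of (4)

Recall that $V^\beta=\sum_{l\ne j}Z_l^\beta$. We claim that almost surely, for every $\eta>0$ and all large $T$,
$$
Z_j^\beta(t)\le(\log T)^{\kappa(\beta)+\eta}\,\big(1+V^\beta(t)\big) \tag{9}
$$
at every event $t\le T$ of $N^i$ and for every $\beta\in[\beta_-,\beta_+]$. In cases (i) and (ii), this is Lemma A.1(a).

In case (iii), fix $0<\gamma_0<\min(b,\beta_-)$. By Lemma A.1(a), the supremum $B$ of $1+Z_j^{\gamma_0}+V^{\gamma_0}$ on $[0,T]$ is $O(\log T)$. At the event $t$, put
$$
z(\gamma)=Z_j^\gamma(t)/B,\qquad y(\gamma)=(1+V^\gamma(t))/B .
$$
Both are Laplace transforms of non-negative measures, and both are at most $1$ at $\gamma_0$. Monotonicity and Hölder's inequality give, for $\gamma,\gamma'>\gamma_0$,
$$
z(\gamma)\le z(\gamma')^{q(\gamma,\gamma')},\qquad q(\gamma,\gamma')=\min\Big(1,\frac{\gamma-\gamma_0}{\gamma'-\gamma_0}\Big),
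$$
and the same holds for $y$.

Since $\lambda^{i\star}(t)>0$ and $b$ is the smallest excitatory rate, $z(b_j)\le Cy(b)$. Therefore
$$
z(\beta)\le C\,y(\beta)^{Q},\qquad Q=q(\beta,b_j)\,q(b,\beta)\le1 .
$$
As $y(\beta)\ge1/B$, we obtain $z(\beta)/y(\beta)\le CB^{1-Q}$. When $\gamma_0\to0$, uniformly in $\beta$,
$$
Q\to\min(1,\beta/b_j)\min(1,b/\beta)=1-\kappa(\beta).
$$
This proves (9).

Now assume (ND). Suppose that, for some $\eta>0$, we have $\hat\alpha_j\ge-(\log T)^{-\kappa(\hat\beta)-2\eta}$ along a sequence $T\to\infty$. By Proposition 3.1, we may assume that $\hat\theta_T\to\theta^*\in\mathcal M$ along it. The coefficients $\hat\alpha_l$, $l\ne j$, are then eventually bounded below by some $c>0$. By (9), at every event of $N^i$ up to time $T$,
$$
\lambda^\star_{\hat\theta_T}\ge\mu_-+cV^{\hat\beta}-(\log T)^{-\eta}(1+V^{\hat\beta})\ge\mu_-/2 .
$$

We can decrease $\hat\alpha_j$ without leaving $\Theta$. The one-sided derivative of $\ell_T$ in that direction must be non-positive:
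$$
\int_0^TZ_j^{\hat\beta}\,\mathbf 1\{\lambda^\star_{\hat\theta_T}>0\}\,dt-\int_0^T\frac{Z_j^{\hat\beta}}{\max(\lambda^\star_{\hat\theta_T},\,\mu_-/2)}\,dN^i\le0 .
$$
Bound $\mathbf 1\{x>0\}$ from below by the Lipschitz function $\min(1,x^+/\mu_-)$, divide by $T$, and apply Lemma A.2. Since $\theta^*\in\Theta_+$, we have $\lambda_{\theta^*}^\star\ge\mu_-$, and the limit reads
$$
\mathbb E\big[(1-\lambda^i/\lambda_{\theta^*})Z_j^{\beta^*}\big]\le0 .
$$
This contradicts (ND). Together with (3), it proves (4). ∎

## E Proof of Theorem 3.5

All constants in this appendix and the next are uniform over $\mathcal C$. Put
$$
Y=\int_{(-\infty,0)}g(-s)\,dN^\circ(s),\qquad \|F\|_*^2=\mathbb E\big[F^2/(1+Y)\big].
$$
Both $\lambda^i$ and $\lambda_\theta$ are at most $C(1+Y)$. The next lemma reads the parameters from the response to an isolated event, an idea also used by Sulem et al. (2024).

**Lemma E.1.** *If $\theta,\theta'\in\Theta$ and $|\alpha'|\ge a_0$, then $\|\lambda_\theta-\lambda_{\theta'}\|_*\ge c|\theta-\theta'|$.*

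*Proof.* Choose $U>0$ with $Ae^{-\beta_-U}\le\mu_-/2$, and let
$$
G(\theta)=\big(u\mapsto\mu+\alpha_le^{-\beta u}\big)_l\in L^2([U,U+1])^d .
$$
Exponentials with distinct rates are linearly independent, and so are $1$, $e^{-\beta u}$ and $ue^{-\beta u}$. When $\alpha'\ne0$, it follows that $\theta'$ is the only preimage of $G(\theta')$, and that the differential of $G$ at $\theta'$ is injective. By compactness, $\|G(\theta)-G(\theta')\|\ge c_1|\theta-\theta'|$ for the pairs in the statement.

Let $\eta\le\min(1,\nu_-/2,\mu_-/(2A))$, and condition on a past with $R_{-U-1}\le\eta$. Consider the histories with exactly one event in $(-U-1,0)$, of type $l$ and at a time $-u$ with $U<u<U+1$. By (5), their density is bounded below by a constant.

On these histories $Y\le1+g(0)$, and both fitted underlying intensities are non-negative at time $0$. Their difference is $G_l(\theta)(u)-G_l(\theta')(u)$ plus a contribution of the past, whose size is at most $C\eta|\theta-\theta'|$. Integrating over $u$ and summing over $l$ gives, for small $\eta$,
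$$
\|\lambda_\theta-\lambda_{\theta'}\|_*^2\ge c\,\mathbb P(R_0\le\eta)\,(c_1-C\eta)^2\,|\theta-\theta'|^2 .
$$
Lemma A.1(b) concludes the proof. ∎

For $y\ge0$ and $x\in\mathbb R$, define
$$
\Delta_\delta(y,x)=\int_y^x\frac{z^+-y}{\max(z,\delta)}\,dz,\qquad \Delta_0(y,x)=y\log\frac{y}{x^+}-y+x^+,
$$
with $\Delta_0(0,x)=x^+$. Put $H_\delta(\theta)=\mathbb E\Delta_\delta(\lambda^i,\lambda_\theta^\star)$, and define $H_0$ likewise. By Lemma A.2, $\ell_T^\delta/T$ converges uniformly to a constant minus $H_\delta$. So the limit points of $\hat\theta_T^\delta$ minimise $H_\delta$. By Proposition 3.1, those of $\hat\theta_T$ minimise $H_0$.

Bounding the denominator in the integral gives
$$
\Delta_\delta(y,x)\ge\Delta_\delta(y,x^+)\ge\frac{(x^+-y)^2}{2\max(x,y,\delta)} .
$$
The same bound holds for $\delta=0$, with $0/0=0$. In both cases $H_\delta(\theta)\ge c\|\lambda_\theta-\lambda^i\|_*^2$. By Lemma E.1 and the triangle inequality, every minimiser $\theta^*$ of $H_\delta$ satisfies
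$$
|\theta^*-\theta^0|^2\le C\big(H_\delta(\theta^*)+H_\delta(\theta^0)\big)\le2C\,H_\delta(\theta^0), \tag{10}
$$
and this also holds for $\delta=0$.

It remains to bound the right-hand side. Split each integral of $f_l$ against $N^\circ$ into its martingale and compensator parts. The martingale isometry, Minkowski's inequality and Lemma A.1(a) give
$$
\|\lambda^{i\star}-\lambda_{\theta^0}^\star\|_{L^2}\le|\nu_i-\mu^0|+\sum_l\Big(\|f_l\|_2(\mathbb E\lambda^l)^{1/2}+\|f_l\|_1\|\lambda^l\|_{L^2}\Big)\le C\varepsilon(\theta^0). \tag{11}
$$

For $\delta>0$ and any $x_0$, we have $\Delta_\delta(x_0^+,x)\le(x-x_0)^2/(2\delta)$. If $x_0\ge0$, this follows from $|z^+-x_0|\le|z-x_0|$. If $x_0<0$, the left-hand side is at most $(x^+)^2/(2\delta)$. Hence $H_\delta(\theta^0)\le C\varepsilon(\theta^0)^2$, and (10) proves the first claim.

Under the additional hypothesis, $\lambda_{\theta^0}\ge\lambda^i$, so the logarithmic term in $\Delta_0$ is non-positive. Thus $H_0(\theta^0)\le\mathbb E[\lambda_{\theta^0}-\lambda^i]\le C\varepsilon(\theta^0)$, and (10) proves the second claim. ∎

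## F Proof of Proposition 4.1

Take $c_0\le1$ small enough that $\theta^0=\bar\theta-ae_j$ lies in $\Theta$. Write $\varepsilon=\varepsilon(\theta^0)$ and let $\theta^*\in\mathcal M$. The constants below do not depend on $a$ or $c_0$.

For $x>0$, the inequality $\log v\le v-1$ gives $\Delta_0(y,x)\le(x-y)^2/x$. Since $\lambda_{\bar\theta}\ge\mu_-$ and $\varepsilon(\bar\theta)\le Ca$, inequality (11) yields $H_0(\bar\theta)\le Ca^2$. Then (10), applied at $\bar\theta$, gives $|\theta^*-\bar\theta|\le Ca$. For small $c_0$, the point $\theta^*$ is therefore interior to $\Theta$ and has $\alpha_l^*>0$ for $l\ne j$. Also $\alpha_j^*\ge0$, because inhibition is erased. Hence $F:=\lambda_{\theta^*}\ge\mu_-$.

The restriction of $L$ to $\Theta_+$ is smooth, and its gradient at $\theta^*$ is
$$
\Gamma=\mathbb E\big[(\lambda^i-F)\,\nabla_\theta\lambda_{\theta^*}^\star/F\big].
$$
By optimality, all coordinates of $\Gamma$ vanish except possibly the $\alpha_j$ coordinate $\Gamma_j$, which is the expectation in (ND).

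Put $v=\theta^0-\theta^*$. Its $\alpha_j$ coordinate satisfies $v_j\le-a$, and $|v|\le Ca$. The second derivatives of $\lambda_\theta^\star$ are bounded by $CY$. Taylor's formula and (11) therefore give
$$
v\cdot\nabla_\theta\lambda_{\theta^*}^\star=\lambda^{i\star}-F+\zeta,\qquad \|\zeta\|_{L^2}\le C(\varepsilon+a^2)\le Cc_0a .
$$
Because $F>0$, we have $(\lambda^i-F)(\lambda^{i\star}-F)\ge(\lambda^i-F)^2$. With $X^2=\mathbb E[(\lambda^i-F)^2/F]$, the Cauchy–Schwarz inequality yields
$$
v_j\Gamma_j=v\cdot\Gamma\ge X\,(X-Cc_0a).
$$
Finally, Lemma E.1 and (11) give
$$
X\ge c\|\lambda^i-F\|_*\ge c'|v|-C\varepsilon\ge(c'-Cc_0)\,a .
$$
For small $c_0$ we obtain $v_j\Gamma_j>0$. Since $v_j<0$, this gives $\Gamma_j<0$, so (ND) holds. ∎
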